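\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ea}{\varepsilon_a}
\newcommand{\er}{\varepsilon_r}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\hmu}{\widehat{\boldsymbol{\mu}}}
\newcommand{\hp}{\widehat{\boldsymbol{p}}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\bf A Short Proof of the Design Formulas for Truncated Inverse Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of Chen's formulas for the threshold and the maximum sample size of truncated inverse sampling. A single scaling inequality for the Bernoulli relative entropy accounts for both tails, both kinds of error and both ways of stopping. The proof covers binomial parameters, finite population proportions and means of bounded variables, with no loss in the constants.
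\end{abstract}

\section{Introduction}

In simulation, reliability analysis and survey work, one often has to estimate a mean whose order of magnitude is unknown. Inverse sampling adapts to this situation by fixing the sum of the observations instead of their number. It goes back to Haldane \cite{Haldane}. Guarantees on its relative error have been investigated by Dagum et al.\ \cite{Dagum} and Chen \cite{ChenInv} for bounded variables, and by Mendo and Hernando \cite{MH} for Bernoulli variables.

Chen \cite{Chen} analyzed the truncated scheme, in which the number of observations is also capped. The principal result of that paper, its Theorem 3, gives an explicit threshold and an explicit cap for which the estimate of a binomial parameter meets an absolute or a relative margin of error with prescribed confidence. Theorems 7 and 13 of \cite{Chen} are the counterparts for finite populations and bounded variables. The journal version \cite[Theorem 4.1]{ChenJ} admits a wider range of margins in the binomial case. We know that version only through its restatement, without proof, in \cite[Theorem 1]{Chen19}, so our comparisons of proofs refer to \cite{Chen}.

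The proof in \cite{Chen} reduces the tails of the estimator to those of sums of fixed length, applies Hoeffding's inequality, and shows that the exponent is worst where the two margins coincide. This takes seventeen lemmas. Four compute the distribution of the estimator, one is Hoeffding's inequality, eight compare exponents by differentiation, and the last four assemble these facts in ten cases. The earlier proof for a fixed sample size \cite{ChenFixed} is divided in a similar way.

We keep Chen's plan and simplify it by two observations. First, the eight calculus lemmas can be replaced by one inequality, Theorem \ref{scale} below, whose proof needs one derivative and a comparison of two quadratics. Second, each tail can be bounded at the point of the stopping boundary where it begins. No distribution formulas or rounding arguments are then required, and there is no need to separate absolute from relative error, or stopping at the threshold from stopping at the cap. We obtain Theorems 3, 7 and 13 of \cite{Chen} in full, as well as the wider form of the binomial theorem. The numerical design methods and confidence intervals of \cite{Chen} are separate results and are not treated here.

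Several ingredients are borrowed. The picture of a random walk leaving a rectangle appears in \cite[Section 4.2]{Chen19}, and ordering the points of a stopping boundary is a classical device of sequential analysis (see, e.g., Armitage \cite{Armitage}). The tail bound is Hoeffding's \cite{Hoeffding}. For completeness we prove it by the product expansion of Chv\'atal \cite{Chvatal} and of Panconesi and Srinivasan \cite{PS}.

Section 2 states the scaling inequality and a general tail estimate. Sections 3, 4 and 5 apply them to binomial parameters, finite populations and bounded variables, and Section 6 concludes. The proofs are in the appendices.

Our notation is as follows. Probability and expectation are written $\Pr\{.\}$ and $\E[.]$, and $S_j = X_1 + \cdots + X_j$. For $0 \le z \le 1$ and $0 < \mu < 1$, the Bernoulli relative entropy is
\[
D(z,\mu) = z \ln \frac{z}{\mu} + (1-z) \ln \frac{1-z}{1-\mu},
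\]
where $0 \ln 0 = 0$. The functions used in \cite{Chen} are $\mathscr{M}_{\mathrm{B}}(z,\mu) = -D(z,\mu)$ and $\mathscr{M}_{\mathrm{I}}(z,\mu) = -D(z,\mu)/z$. Given margins $\ea > 0$ and $\er > 0$ of absolute and relative error, we put
\[
p^\star = \frac{\ea}{\er}, \qquad q^\star = p^\star + \ea, \qquad D^\star = D(q^\star, p^\star).
\]
The confidence parameter $\delta$ always lies in $(0,1)$.

\section{General Theory}

We begin with the inequality on which the argument rests. It compares a pair $(z,\mu)$ with a reference pair $(b,a)$. If the gap between the entries grows by a factor $c$, and neither entry grows by more than that factor, then the relative entropy grows at least by the factor $c$.

\begin{theorem}\label{scale}
Let $0 < a \le \frac12$, $0 < b \le 1-a$ and $c \ge 1$. If $\mu \in (0,1)$ and $z \in [0,1]$ satisfy
\[
\mu \le ca, \qquad z \le cb, \qquad |z-\mu| = c\,|b-a|,
\]
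then $D(z,\mu) \ge c\, D(b,a)$.
\end{theorem}

The special case $(z,\mu) = (cb,ca)$ is a standard consequence of the joint convexity of relative entropy, and amounts to Lemma 6 of \cite{Chen}. What makes Theorem \ref{scale} useful is that $\mu$ and $z$ need only be bounded above, and that $z-\mu$ and $b-a$ may have opposite signs.

Now let $X_1, \dots, X_n$ be random variables in $[0,1]$ with common mean $\mu$, and let $\gamma > 0$. Truncated inverse sampling stops at the first index $\bn$ such that $S_{\bn} \ge \gamma$ or $\bn = n$. The final sum, the clipped sum and the estimator of \cite{Chen} are
\[
\bk = S_{\bn}, \qquad \bs = \min\{\bk, \gamma\}, \qquad \hmu = \frac{\bs}{\bn}.
\]
The estimate meets one of the two margins exactly when $|\hmu - \mu| < h$, where
\[
h = \max\{\ea,\ \er \mu\}.
\]
The design conditions are
\begin{equation}\label{design}
\frac{\ea}{\er} + \frac{\ea}{2} \le \frac12, \qquad
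n > \frac{\ln (2/\delta)}{D^\star}, \qquad
\gamma > \frac{q^\star \ln (2/\delta)}{D^\star}.
\end{equation}
The first says that $p^\star + q^\star \le 1$, and it implies $p^\star < \frac12$. It is weaker than the condition $\frac{\ea}{\er} + \ea \le \frac12$ of \cite{Chen}. The other two are precisely Chen's formulas
\[
n > \frac{\ln(\delta/2)}{\mathscr{M}_{\mathrm{B}}(p^\star + \ea, p^\star)}, \qquad
\gamma > \frac{\ln(\delta/2)}{\mathscr{M}_{\mathrm{I}}(p^\star + \ea, p^\star)}.
\]
To include sampling without replacement, we assume only that
\begin{equation}\label{prod}
\E\Big[\prod_{i \in I} X_i\Big] \le \mu^{|I|}, \qquad
\E\Big[\prod_{i \in I} (1-X_i)\Big] \le (1-\mu)^{|I|}
\qquad \text{for all } I \subseteq \{1,\dots,n\}.
\end{equation}
Independent samples satisfy (\ref{prod}) with equality.

\begin{theorem}\label{general}
Let $0 < \mu < 1$, and assume (\ref{design}) and (\ref{prod}). Then $\Pr\{\hmu \ge \mu + h\} < \frac{\delta}{2}$. If the threshold cannot be overshot, that is, if $\bk \le \gamma$ always, then also $\Pr\{\hmu \le \mu - h\} < \frac{\delta}{2}$.
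\end{theorem}

\section{Estimation of Binomial Parameters}

Let the $X_i$ be independent Bernoulli variables with mean $p \in (0,1)$, let $\gamma$ be a positive integer, and put $\hp = \bk/\bn$. The main theorem reads as follows.

\begin{theorem}[Chen]\label{binomial}
If (\ref{design}) holds, then
\[
\Pr\left\{ |\hp - p| < \ea \ \text{ or } \ \left|\frac{\hp - p}{p}\right| < \er \right\} > 1-\delta.
\]
\end{theorem}

This contains Theorem 3 of \cite{Chen}. In \cite[Theorem 1]{Chen19}, sampling stops once the sample size exceeds a real number $L \ge \ln(2/\delta)/D^\star$ or the sum exceeds a real number $W \ge q^\star \ln(2/\delta)/D^\star$. That statement is the case $n = \lfloor L \rfloor + 1$, $\gamma = \lfloor W \rfloor + 1$.

\section{Estimation of Finite Population Proportion}

Suppose that $M$ out of $N$ units are marked, and let $p = M/N$. The units are inspected in uniformly random order, and $X_i$ is the indicator that the $i$-th one is marked. Again $\gamma$ is a positive integer and $\hp = \bk/\bn$. If $n > N$, we agree that sampling also stops when the population is exhausted. The next result contains Theorem 7 of \cite{Chen}.

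\begin{theorem}\label{finite}
If (\ref{design}) holds, then $\Pr\{ |\hp - p| < \ea \text{ or } |\hp - p| < \er p \} > 1-\delta$.
\end{theorem}

\section{Estimation of Bounded-Variable Means}

Let the $X_i$ be independent random variables in $[0,1]$ with common mean $\mu$, and let $\gamma > 0$ be real. The last sample may now carry the sum past $\gamma$. This affects only the lower tail, where a second application of Theorem \ref{scale} deals with it. The next result contains Theorem 13 of \cite{Chen}, whose two additional conditions on $\gamma$ are those in (\ref{extra}).

\begin{theorem}\label{bounded}
Suppose that $\er < 1$, that (\ref{design}) holds, and that
\begin{equation}\label{extra}
\gamma > \frac{1-\er}{\er}, \qquad
\gamma > \frac{b \ln(2/\delta)}{D(b,p^\star)}, \qquad
\text{where } b = \frac{\gamma (p^\star - \ea)}{\gamma - 1 + \er}.
\end{equation}
Then $\Pr\{ |\hmu - \mu| < \ea \text{ or } |\hmu - \mu| < \er \mu \} > 1-\delta$.
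\end{theorem}

\section{Conclusion}

The two design formulas have a common source. A sum $s$ of $j$ samples whose average misses both margins has Hoeffding exponent at least $D^\star \max\{j, s/q^\star\}$. The formula for $n$ makes this quantity exceed $\ln(2/\delta)$ when $j = n$, and the formula for $\gamma$ does so when $s = \gamma$.

\appendix

\section{Proof of Theorem \ref{scale}}

Let $z_t = (1-t)\mu + tz$ and $b_t = (1-t)a + tb$. The functions $D(z_t,\mu)$ and $cD(b_t,a)$ are continuous for $t \in [0,1]$ and vanish at $t=0$, so it is enough to compare their derivatives. Fix $t \in (0,1)$ and put
\[
x = \min\{\mu, z_t\}, \qquad y = \min\{a, b_t\}, \qquad u = t\,|b-a|.
\]
Then $\{\mu, z_t\} = \{x, x+cu\}$ and $\{a, b_t\} = \{y, y+u\}$, and all these numbers lie in $(0,1)$. The hypotheses give $x \le cy$ and $2y + u = a + b_t \le 1$. Consequently,
\begin{equation}\label{quad}
0 < x(1-cu-x) \le x(1-u-x) \le c\,y(1-u-y).
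\end{equation}
For $x > y$, the last inequality holds factor by factor. For $x \le y$, it holds because $c \ge 1$ and $v(1-u-v)$ increases with $v$ on the interval $[0, \frac{1-u}{2}]$, which contains $y$.

Since $\frac{\partial}{\partial z} D(z,\mu) = \ln \frac{z(1-\mu)}{\mu(1-z)}$, inequality (\ref{quad}) yields
\begin{align*}
\frac{d}{dt} D(z_t,\mu) &= |z-\mu| \ln\left(1 + \frac{cu}{x(1-cu-x)}\right)\\
&\ge c\,|b-a| \ln\left(1 + \frac{u}{y(1-u-y)}\right) = c\,\frac{d}{dt} D(b_t,a).
\end{align*}
Theorem \ref{scale} follows. \qed

\section{Proof of Theorem \ref{general}}\label{appB}

We first recall Hoeffding's inequality, with its proof.

\begin{lemma}\label{hoeffding}
Assume (\ref{prod}) with $0 < \mu < 1$, and let $1 \le j \le n$. Then $e^{-jD(z,\mu)}$ is an upper bound for $\Pr\{S_j \ge jz\}$ when $\mu \le z \le 1$, and for $\Pr\{S_j \le jz\}$ when $0 \le z \le \mu$.
\end{lemma}

\begin{proof}
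For $\lambda \ge 1$, convexity gives $\lambda^{X_i} \le 1 + (\lambda-1)X_i$. Multiplying over $i \le j$, expanding and using (\ref{prod}), we get $\E[\lambda^{S_j}] \le (1 + (\lambda-1)\mu)^j$. By Markov's inequality,
\[
\Pr\{S_j \ge jz\} \le \lambda^{-jz} (1 + (\lambda-1)\mu)^j.
\]
For the first bound, take $\lambda = \frac{z(1-\mu)}{\mu(1-z)}$, or let $\lambda \to \infty$ if $z=1$. The second bound is the first one applied to the variables $1-X_i$.
\end{proof}

\begin{lemma}\label{exponent}
Suppose that $p^\star + q^\star \le 1$ and $0 < \mu < 1$. If $j \ge 1$, $0 \le s \le j$ and $|s/j - \mu| \ge h$, then
\[
j\, D(s/j,\mu) \ge D^\star \max\{j,\ s/q^\star\}.
\]
\end{lemma}

\begin{proof}
Put $z = s/j$ and $c = |z-\mu|/\ea$. The assumption $|z-\mu| \ge h$ says that $c \ge 1$ and $\mu \le cp^\star$. Hence $z \le \mu + c\ea \le cq^\star$. Theorem \ref{scale} with $(b,a) = (q^\star,p^\star)$ gives $D(z,\mu) \ge cD^\star \ge D^\star \max\{1, z/q^\star\}$.
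\end{proof}

We can now prove the theorem. Call $(j,s)$ a \emph{terminal point} if $j \in \{1,\dots,n\}$, $0 \le s \le \min\{j,\gamma\}$, and $j = n$ or $s = \gamma$. Call $s/j$ its \emph{slope}. The terminal points form a compact set, and $(\bn,\bs)$ is a terminal point with slope $\hmu$. A terminal point with slope $z$ has
\[
j = \min\{n, \gamma/z\}, \qquad s = \min\{nz, \gamma\},
\]
where $\gamma/0 = \infty$. The first coordinate is thus non-increasing in the slope, and the second is non-decreasing. So for every terminal point $(j,s)$,
\begin{equation}\label{order}
\hmu \ge \frac{s}{j} \ \Longrightarrow\ \bn \le j,\ \bs \ge s;
\qquad\qquad
\hmu \le \frac{s}{j} \ \Longrightarrow\ \bn \ge j,\ \bs \le s.
\end{equation}

Among the terminal points with slope at least $\mu + h$, let $(j,s)$ have the smallest slope. (If there are none, the event $\{\hmu \ge \mu + h\}$ is empty.) On that event we have $\hmu \ge s/j$, so (\ref{order}) gives $S_j \ge \bk \ge \bs \ge s$. By Lemmas \ref{hoeffding} and \ref{exponent},
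\[
\Pr\{\hmu \ge \mu + h\} \le e^{-jD(s/j,\mu)} \le e^{-D^\star \max\{j,\, s/q^\star\}} < \frac{\delta}{2}.
\]
The last step follows from (\ref{design}), because $j = n$ or $s = \gamma$.

For the lower tail, choose $(j,s)$ in the same way with the largest slope not exceeding $\mu - h$. On the event $\{\hmu \le \mu - h\}$, (\ref{order}) and the absence of overshoot give $S_j \le \bk = \bs \le s$. The same chain of inequalities applies. \qed

\section{Proof of Theorem \ref{binomial}}

Independence gives (\ref{prod}) with $\mu = p$. The sums move in steps of $0$ or $1$ and $\gamma$ is an integer, so $\bk \le \gamma$ and $\hmu = \hp$. Adding the two bounds of Theorem \ref{general}, we obtain $\Pr\{|\hp - p| \ge h\} < \delta$. \qed

\section{Proof of Theorem \ref{finite}}

If $p$ is $0$ or $1$, then $\hp = p$. Let $0 < p < 1$ and $n \le N$. Any $m$ specified draws are all marked with probability $\binom{M}{m}/\binom{N}{m} \le p^m$, and all unmarked with probability $\binom{N-M}{m}/\binom{N}{m} \le (1-p)^m$. Thus (\ref{prod}) holds with $\mu = p$. Since $\bk \le \gamma$, both bounds of Theorem \ref{general} apply.

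If $n > N$, the scheme is the one with cap $N$, and stopping at the $N$-th draw gives $\hp = p$. In Appendix \ref{appB} we may therefore choose both extreme points among the terminal points with $j < N$. These have $s = \gamma$, so the same bounds follow without any condition on the cap. \qed

\section{Proof of Theorem \ref{bounded}}

If $\mu = 0$, then $\hmu = 0$ almost surely. If $\mu = 1$, then $1 \ge \hmu > \frac{\gamma}{\gamma+1} > 1-\er$ almost surely. So let $0 < \mu < 1$. In view of Theorem \ref{general}, we have only to show that $E = \{\hmu \le \mu - h\}$ has probability less than $\delta/2$.

We may assume that $E$ is not empty. Let $(j,s)$ be the terminal point with the largest slope not exceeding $\mu - h$. By (\ref{order}), $\bn \ge j$ and $\bs \le s$ on $E$. If $s < \gamma$, this forces $\bk = \bs$ on $E$, and the argument of Appendix \ref{appB} applies unchanged.

Suppose that $s = \gamma$. As in \cite{Chen}, we step back by one sample. From $\gamma/j \le \mu - h \le 1-\er$ and (\ref{extra}), we have $j \ge \frac{\gamma}{1-\er} > \frac{1}{\er} > 1$. Therefore
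\[
1 < \frac{j}{j-1} \le \rho < \frac{1}{1-\er}, \qquad \text{where } \rho = \frac{\gamma}{\gamma - 1 + \er}.
\]
Put $\theta = \rho(1-\er) \in (0,1)$, so that $b = \theta p^\star$. Put $m = \max\{\mu, p^\star\}$, so that $h = \er m$. The number $w = \frac{\gamma}{j-1}$ satisfies $w \le \rho(\mu - h)$, whence
\[
\mu - w \ge \rho\, \er m - (\rho-1)\mu \ge (1-\theta)\, m > 0.
\]
Thus $c = \frac{\mu - w}{p^\star - b}$ is at least $m/p^\star$. It follows that $c \ge 1$, $\mu \le cp^\star$ and $w = \mu - c(p^\star - b) \le cb$. Theorem \ref{scale} with $a = p^\star$, together with (\ref{extra}), gives
\[
(j-1)\, D(w,\mu) \ge \frac{\gamma c}{w}\, D(b,p^\star) \ge \frac{\gamma}{b}\, D(b,p^\star) > \ln\frac{2}{\delta}.
\]
On $E$ we have $\bn \ge j$, and hence $S_{j-1} < \gamma = (j-1)w$. Lemma \ref{hoeffding} now shows that $\Pr\{E\} < \delta/2$. \qed

\end{document}
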